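# Support spheres of Gaussian RBF machines and of the vector Gaussian channel: a transition in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reproducing kernel Hilbert space of a Gaussian RBF kernel contains no non-zero constant. As a result, the hard margin one-class support vector machine (SVM) on a Euclidean ball meets its margin only on finitely many concentric spheres. The capacity-achieving input of the amplitude-constrained vector Gaussian channel has the same form. We consider balls of radius $A$ in $\mathbb R^d$, $d\ge2$, with $A/d\to\infty$. For both problems we show that the radii above $\varepsilon A$, for any fixed $\varepsilon\in(0,1)$, have an asymptotic density given by one explicit differential equation. Their number is of order $A^{4/3}$ if $A\gg d^{3/2}$, but is asymptotic to $(1-\varepsilon^2)A^2/(4d)$ if $d\ll A\ll d^{3/2}$. We also determine the crossover. If $d\log A=o(A^{2/3})$, and in particular for fixed $d$, the total number of spheres is $(0.2001\ldots+o(1))A^{4/3}$.

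**Index Terms:** Gaussian RBF Kernels, Support Vector Machines, Channel Capacity

## 1 Introduction

Steinwart, Hush and Scovel [1] described the reproducing kernel Hilbert spaces (RKHSs) of Gaussian RBF kernels by entire functions. They concluded that no non-zero member of these spaces is constant on an open set. An SVM with such a kernel therefore cannot equal $1$ throughout a class, and the places where it touches this value carry its support vectors. The simplest instance is the hard margin one-class SVM [2] whose training set is a whole ball. Its support vectors fill finitely many spheres. We ask how many there are, where they lie, and how the answer depends on the dimension.

The same question has a long history in information theory. The optimal input of the Gaussian channel in $\mathbb R^d$ with amplitude constraint $A$ lives on finitely many spheres [3, 4, 5]. For large $d$, one sphere is optimal up to $A\approx1.86\sqrt d$ [6]. For $d=1,2$ there are at most $O(A^2)$ spheres [7].

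The scalar case was settled recently. The order $A^{4/3}$ was predicted in [8], lower bounds were proved in [9, 10], and the exact asymptotics were obtained in [11, 12]. An additional average power constraint leaves the leading term unchanged [13]. We are not aware of any asymptotic result for $d\ge2$.

We obtain such results for all dimensions $d=o(A)$, for the SVM and the channel simultaneously. The scalar law turns out to persist exactly as long as $d=o(A^{2/3})$. In higher dimensions it is replaced by a different law, in which the squared radii of the outer spheres are asymptotically equally spaced with step $4d$. Our main tool is a local form of the complex integral representation of [1].

Section 2 formulates the two problems. Section 3 states the results and their limits, and Section 4 contains the proofs.

## 2 Preliminaries

Let $P_t$ be convolution with the centered Gaussian density of covariance $tI$ on $\mathbb R^d$. We write $\varphi_t(z):=(2\pi t)^{-1/2}e^{-z^2/2t}$ for $z\in\mathbb C$.

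**Definition 2.1** Let $\psi(p):=p-1$ (*SVM case*) or $\psi(p):=\log p$ (*channel case*), and let $\Phi$ be the primitive of $\psi$ with $\Phi(0)=0$. The *optimal measure* $\mu$ minimizes $\int_{\mathbb R^d}\Phi(P_1\mu)$ among the finite positive measures on $\{\|\mathbf x\|\le A\}$. We put $p:=P_1\mu$ and $U:=P_1\psi(p)$.

The minimizer exists by weak compactness. It is unique, and hence rotation invariant, because $\Phi$ is strictly convex and $P_1$ is injective. The first order conditions are
$$U\ge0\ \text{ on the ball},\qquad U=0\ \text{ on }\operatorname{supp}\mu. \tag{1}$$
Since $U$ is analytic and negative far from the ball, $\operatorname{supp}\mu$ consists of finitely many spheres. We call their radii the *support radii*.

In the channel case, the normalization of $\mu$ maximizes the output entropy and is thus the capacity-achieving input. For the SVM case let $k_\sigma(\mathbf x,\mathbf x'):=\exp(-\sigma^2\|\mathbf x-\mathbf x'\|^2)$. Then $f:=P_2\mu=U+1$ belongs to the RKHS of $k_{1/2}$, and (1) gives $\langle\tilde f-f,f\rangle\ge0$ whenever $\tilde f\ge1$ on the ball. Hence $f$ has minimal norm among these functions. By dilation, the SVM with kernel $k_\sigma$ on the unit ball corresponds to $A=2\sigma$.

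We use the *depth* $x:=A-\|\mathbf x\|$ as the radial coordinate. Radial measures are regarded as measures in $x$, normalized so that Lebesgue measure on $\mathbb R^d$ becomes $dx$. The support spheres then become *atoms*. Put
$$b(x):=(1-x/A)^{(d-1)/2},\qquad \kappa(x):=\frac{d-1}{A-x}=-(\log b^2)'(x).$$
Up to a constant factor, the volume element of $\mathbb R^d$ is $b^2dx$. The operator $P_t$ has the Bessel kernel
$$\Gamma_t(x,x')=\varphi_t(x-x')\,\frac{b(x')}{b(x)}\,B\Big(\frac{(A-x)(A-x')}t\Big),\qquad B(z):=\sqrt{2\pi z}\,e^{-z}I_{d/2-1}(z). \tag{2}$$
Hankel's expansion with its error bound [14, §10.40] gives $B(z)=1+O(d^2/|z|)$, uniformly for $|z|\ge d^2$ and $|\arg z|\le\pi/4$. The functions $P_t\lambda$ we use are entire in the depth, and the Gaussian kernel on $\mathbb R^d$ shows that
$$|P_t\lambda(x+iy)|\le e^{y^2/2t}P_t|\lambda|(x). \tag{3}$$

We also need the limit of the problem near the boundary.

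**Definition 2.2** A *half-line solution* is a positive measure $\mu$ on $[0,\infty)$ with $\sup_x\mu([x,x+1])<\infty$ such that $p:=\varphi_1*\mu$ and $U:=\varphi_1*\psi(p)$ satisfy (1), with $[0,\infty)$ in place of the ball. In this case we set $A:=\infty$, $d:=1$, $b:=B:=1$ and $\kappa:=0$.

## 3 Results

Define $\Omega:[0,A)\to[0,\infty)$ by
$$\frac23(\Omega^3)'(x)=\pi-\frac{d-1}{A-x}\,\Omega(x),\qquad\Omega(0)=0. \tag{4}$$
The right-hand side is continuous and non-increasing in $\Omega^3$, so the solution exists and is unique. It is positive for $x>0$. Our main result says that $\Omega/2\pi$ is the local density of the support radii. All results hold in both cases of Definition 2.1.

**Theorem 3.1** *Fix $\varepsilon\in(0,1)$. Consider a sequence of triples $(d,A,r)$ with $d\ge2$, $A/d\to\infty$ and $A-r\to\infty$. Assume that either*

*a) $r\ge\varepsilon A$, or*

*b) $d\log A=o(A^{2/3})$ and $r\ge\varepsilon A^{2/3}$.*

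*Then $\Omega:=\Omega(A-r)\to\infty$, and $[r-\Omega,r]$ contains $(1+o(1))\,\Omega^2/2\pi$ support radii. Every subinterval without support radii has length at most $(2\pi+o(1))/\Omega$.*

Let $N_\varepsilon$ be the number of support radii in $[\varepsilon A,A]$. Integrating the density reveals the transition.

**Corollary 3.2** *Let $\varepsilon\in(0,1)$, $d\ge2$ and $A/d\to\infty$. Then $N_\varepsilon\sim\frac1{2\pi}\int_0^{(1-\varepsilon)A}\Omega$. In particular:*

*i) If $d/A^{2/3}\to0$, then*
$$N_\varepsilon\sim c_*(1-\varepsilon)^{4/3}A^{4/3},\qquad c_*:=\frac3{8\pi}\Big(\frac{3\pi}2\Big)^{1/3}=0.2001\ldots$$

*ii) If $d/A^{2/3}\to\gamma\in(0,\infty)$, then $N_\varepsilon\sim\frac{A^{4/3}}{2\pi}\int_0^{1-\varepsilon}v$, where*
$$\tfrac23(v^3)'(t)=\pi-\frac{\gamma v(t)}{1-t},\qquad v(0)=0.$$

*iii) If $d/A^{2/3}\to\infty$, then*
$$N_\varepsilon\sim(1-\varepsilon^2)\frac{A^2}{4d}.$$

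Slightly below the transition we can also control the center of the ball.

**Corollary 3.3** *If $d\ge2$, $A\to\infty$ and $d\log A=o(A^{2/3})$, then the total number of support radii is $(c_*+o(1))A^{4/3}$.*

For $d=2$ this counts the rings of the optimal input of the complex Gaussian channel. For the SVM on the unit ball and fixed $d$, it gives $(0.504\ldots+o(1))\sigma^{4/3}$ spheres. If instead $d\ll\sigma\ll d^{3/2}$, the SVM has $(1-\varepsilon^2+o(1))\sigma^2/d$ spheres of radius at least $\varepsilon$.

**Remark 3.4** Outside the range of Corollary 3.3 we do not bound the number of spheres of radius $o(A)$, so there Corollary 3.2 gives only a lower bound for the total number. The range $A=O(d)$ is not treated.

Equation (4) has a simple heuristic meaning. Spheres with spacing $2\pi/\Omega$ leave a ripple of size $e^{-\Omega^2/2}$ in $p$. The minima of the ripple start between the spheres, whereas (1) requires the minima of $U$ to lie on them. Smoothing moves the ripple inwards by $(\Omega^2)'$ because its amplitude varies, and by $\kappa$ because the spheres are curved. These two shifts must add up to half a spacing, so $(\Omega^2)'+\kappa=\pi/\Omega$.

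The proof follows this picture. Proposition 4.5 shows that the shift is essentially an odd multiple $m$ of half a spacing. Its weighted identities are in the spirit of Combes and Thomas [15], and a localized Fourier identity based on the same contact conditions appears in the scalar analysis of [11]. An inequality for angles between spaces of Gaussians then gives $m=1$ near the boundary. Finally, an energy estimate carries this value inwards.

## 4 Proofs

All asymptotic statements refer to sequences, either of ball problems with $A/d\to\infty$ or of points for one fixed half-line solution. Since the sequences are arbitrary, the statements are uniform. We write $z=x+iy$ and $\zeta=\xi+i\eta$.

Given numbers $\omega\to\infty$, a quantity is *negligible* if it is $O(e^{-3\omega^2})$. Points $x$ are *deep* if $(A-x)/d\to\infty$ and $\min\{x,A-x\}\ge c\omega^2$ for some $c>0$. We begin with a priori bounds.

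**Lemma 4.1** *There are constants $C_1,C_2,C$ such that the following hold.*

*i) $p\le e^d$. Moreover, $\mu([x-1,x+1])\le C$ if $A-x\ge C_1d$, and $p(x)\le C$ if $A-x\ge C_2d$.*

*ii) If $x\ge0$ and $(A-x)/d\to\infty$, then $\log p(x')\ge-C(1+|x-x'|)^2$ for all $x'$.*

*iii) If $x\to\infty$ and $(A-x)/d\to\infty$, then $\mu(x+\cdot)$ converges vaguely to Lebesgue measure, and $p(x)\to1$.*

*iv) A subsequence of the optimal measures converges vaguely to a half-line solution, and $U$ converges locally uniformly on $\mathbb C$ along it.*

**Proof:** The Hessian of $\log p$ is the posterior covariance minus $I$, and hence is at least $-I$. For the first bound we follow [9, Prop. 1]. At a maximum $\mathbf y$ of $p$, the posterior has mean $\mathbf y$ and covariance at most $I$. Thus some $\mathbf x\in\operatorname{supp}\mu$ has $\|\mathbf x-\mathbf y\|^2\le d$. With $Z$ standard normal and $\psi\ge\log$, we get
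$$0=U(\mathbf x)\ge\log p(\mathbf y)-\tfrac12\mathbb E\|\mathbf x+Z-\mathbf y\|^2\ge\log p(\mathbf y)-d .$$

For any $\mathbf x\in\operatorname{supp}\mu$, the variable $\|\mathbf x+Z\|$ has variance at most $1$. The Hessian bound therefore gives $\log p\le1/2$ at the radius $\mathbb E\|\mathbf x+Z\|$. This radius is within $1$ of $\|\mathbf x\|$ if $\|\mathbf x\|\ge d$, so (2) yields the local mass bound.

By $p\le e^d$, the mass of the core $\{\|\mathbf x\|\le C_1d\}$ is at most $2e^d$ times the volume of the ball of radius $C_1d+2\sqrt d$. For $t\in\{1,2\}$, the core thus contributes at most $(Cd)^de^{-r^2/16}$ to $P_t\mu$ at a radius $r\ge2C_1d$. Outside the core we have
$$\Gamma_t(x,x')\le C\varphi_t(x-x')e^{\kappa(x)|x-x'|}. \tag{5}$$
This proves *i)* for balls.

From $\psi(p)\le p-1$ and (1) we get $P_2\mu\ge1$ on the ball. So in *ii)*, $\mu$ has mass at least $c$ within bounded distance of $x$, and $p(x)\ge c$. Together with *i)* and $(\log p)''\ge-1$, this bounds $(\log p)'(x)$ and proves *ii)*. These bounds, (2) and (3) allow us to pass to the limit in (1), which gives *iv)*.

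In *iii)*, any vague limit satisfies the one-dimensional conditions (1) on all of $\mathbb R$, with $c\le p\le C$. For $\lambda:=\mu-dx$ we then have
$$0\ge\int_{[-T,T]}U\,d\lambda=\int\varphi_1*(1_{[-T,T]}\lambda)\,\psi(p).$$
Consequently,
$$\int_{-T}^T(p-1)\psi(p)\le C\int e^{-(|x|-T)^2/4}|\psi(p)|\,dx .$$
The right-hand side is bounded, so $p-1\in L_2$. By uniform continuity $p\to1$ at infinity. The right-hand side therefore tends to $0$. Hence $p\equiv1$ and $\lambda=0$.

The arguments for *ii)* and *iii)* also apply to a half-line solution. In particular $p\to1$ at $+\infty$. So $\sup p$ is attained if it exceeds $1$, and $p\le e$ follows as above. ■

The proof also shows that, for deep $x$, the depths $x'$ with $|x-x'|\ge8\omega$ contribute negligibly to $P_t\mu(x)$, $P_t1(x)$, $P_1p(x)$ and $P_1|\psi(p)|(x)$. We use this without further comment.

Let $\lambda:=\mu-dx$, and let $\nu$ be its restriction to $\{x\le A-C_1d\}$. We measure the size of $\nu$ by the one-dimensional quantities
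$$E:=\varphi_2*\nu,\qquad G(z):=|E(z)|e^{-y^2/2},\qquad Q(x):=\int G(x+iy)^2dy .$$
Clearly $G\le Ce^{-y^2/4}$, and $Q\to0$ at deep points by Lemma 4.1. Plancherel's theorem gives $Q=2\pi\,\varphi_1^2*(\varphi_1*\nu)^2$, and therefore
$$Q(x)\le C\int_{x-1}^{x+1}Q,\qquad\int_{x-1}^{x+1}(\varphi_1*\nu)^2\le CQ(x). \tag{6}$$

The next lemma localizes the reproducing formula of [1, Theorem 3.4] for $\sigma=1/2$.

**Lemma 4.2** *Let $J$ be an interval of length $O(\omega^2)$ and $S:=J\times[-8\omega,8\omega]$. Let $F$ be holomorphic on the $1$-neighborhood of $S$. Suppose that $|F|e^{-y^2/2}$ is at most $e^{\omega^2}$ there, and at most $e^{-4\omega^2}$ if $x$ is within $17\omega$ of an endpoint of $J$. Then, up to negligible terms,*
$$\int_JF\,d\nu=\frac1{\sqrt\pi}\int_SF\,\overline E\,e^{-y^2}dx\,dy,\qquad\int_JF'\,d\nu=\frac{-i}{\sqrt\pi}\int_Sy\,F\,\overline E\,e^{-y^2}dx\,dy .$$

**Proof:** For real $s$ and $\zeta:=z-s$ we have
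$$\pi^{-1/2}\,\overline{\varphi_2(z-s)}\,e^{-y^2}=(2\pi)^{-1}e^{\zeta^2/4-|\zeta|^2/2},$$
which has modulus $(2\pi)^{-1}e^{-|\zeta|^2/4-y^2/2}$.

Suppose that the disc $|\zeta|\le8\omega$ lies in $S$. By the mean value property on its circles, integrating $F$ against this kernel over $S$ gives $F(s)+O(e^{-4\omega^2})$. Inserting the factor $-iy=(\bar\zeta-\zeta)/2$ gives $F'(s)$ in the same way.

For all other $s$, both integrals are $O(\omega e^{-4\omega^2}e^{-\operatorname{dist}(s,J)^2/16})$. The same bound holds for $F(s)$ and $F'(s)$ if $s\in J$. Now integrate with respect to $\nu$. ■

We next compare $p$ and $U$ with $E$. Put $\tilde E:=P_2\mu-1$ and $\bar G(\xi):=\int_{|\eta|\le8\omega}G(\zeta)\,d\eta$. Hölder's inequality and $G\le Ce^{-y^2/4}$ give $\bar G\le4\sqrt{\omega Q}$ and $\bar G\le CQ^{2/5}$.

**Lemma 4.3** *For deep $x$ the following hold up to negligible terms.*

*i) Let $\chi$ be entire, with $0\le\chi\le1$ on $\mathbb R$ and $|\chi|\le M\le e^\omega$ for $|y|\le9\omega$. Then*
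$$|P_1(\chi\lambda)(x)|\le CM\int_{|\xi-x|\le25\omega}e^{-(x-\xi)^2/4}\,\bar G(\xi)\,d\xi .$$
*For $\chi=1$ this bounds $|p(x)-1|$.*

*ii) For $|y|\le8\omega$,*
$$\Big|\tilde E(z)-\frac{b(\bar z)}{b(z)}E(z)\Big|e^{-y^2/2}\le o(1)\int_{|\xi-x|\le25\omega}e^{-|\zeta-z|^2/8}G(\zeta)\,d\xi\,d\eta .$$

*iii) For all $y$,*
$$|U(z)-\tilde E(z)|e^{-y^2/2}\le C\int_{|\xi-x|\le8\omega}e^{-(x-\xi)^2/4}(p(\xi)-1)^2d\xi .$$

**Proof:** At complex distance $O(\omega)$ from $x$ we have $B=1+o(1)$, $b'/b=o(1)$ and $|b(\zeta)|=(1+o(1))b(\xi)$. Part *i)* follows from Lemma 4.2 with $J=[x-25\omega,x+25\omega]$ and $F=\Gamma_1(x,\cdot)\chi$.

For *ii)* use the same $J$ and
$$F(\zeta):=\Big(\Gamma_2(z,\zeta)-\frac{b(\bar z)}{b(z)}\varphi_2(z-\zeta)\Big)e^{-y^2/2}.$$
Since $|\varphi_2(z-\zeta)|e^{-(y^2+\eta^2)/2}=(4\pi)^{-1/2}e^{-|\zeta-\bar z|^2/4}$, we have $|F(\zeta)|e^{-\eta^2/2}\le o(1)e^{-|\zeta-\bar z|^2/8}$. It remains to note that $G(\bar\zeta)=G(\zeta)$.

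Finally, $U-\tilde E=P_1(\psi(p)-p+1)$ and $p\to1$ at deep points. Thus *iii)* follows from (3) and (5). ■

The following lemma converts the size of $Q$ into information on the atoms.

**Lemma 4.4** *Let $a$ be deep and $\ell/\omega\to\infty$. Suppose that $Q\le e^{-(1-o(1))\omega^2}$ on $[a-\ell,a+\ell]$.*

*i) Within distance $O(\omega)$ of $a$, intervals without atoms have length at most $(2\pi+o(1))/\omega$.*

*ii) $|U(a+iy)|\le\exp(\omega|y|-\omega^2+o(\omega^2))$ for $|y|\le2\omega$.*

*iii) Suppose also that $|U(z)|e^{-y^2/2}\ge e^{-(1+o(1))\omega^2/2}$ for some $z$ with $x-a=O(\omega)$ and $|y|\le3\omega/2$. Then, for each fixed $T>0$, the interval $[a,a+T\omega]$ contains $(T+o(1))\omega^2/2\pi$ atoms.*

**Proof:** For *i)*, move any point at distance $O(\omega)$ from $a$ to the origin. Fix $\rho>0$, and put $t:=\rho^2/(\rho^2+1)$ and $\gamma(x):=e^{-x^2/2(\rho^2+1)}$. Completing the square gives
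$$\int(\varphi_1*\nu)(x)\,e^{-x^2/2\rho^2+i\eta x}dx=\sqrt t\,e^{-t\eta^2/2}\int e^{it\eta x}\gamma\,d\nu .$$
By (6), the left-hand side has modulus at most $e^{-(1-o(1))\omega^2/2}$. Hence the Fourier transform of $\gamma\nu$ is $O(e^{-c\omega^2})$ on $[-t\omega,t\omega]$.

For $\beta>\pi$ consider the classical test function
$$s(x):=\frac{(\beta^2-x^2)\cos^2(x/2)}{(\pi^2-x^2)^2}.$$
It is integrable, has spectrum in $[-1,1]$, and is non-positive outside $(-\beta,\beta)$. Poisson summation over $\pi+2\pi\mathbb Z$ shows that $\int s>0$. Therefore
$$\int s(t\omega x)\gamma(x)\,d\mu(x)=\frac{\int s+o(1)}{t\omega}>0,$$
and there is an atom with $|x|<\beta/(t\omega)$. Letting $\rho\to\infty$ and $\beta\to\pi$ proves *i)*.

Now consider the subharmonic functions $v_\omega(z):=\omega^{-2}\log|U(a+\omega z)|$. By (3) we have $|\tilde E|\le Ce^{y^2/4}$ near $a$. Lemma 4.3 *i)* and *iii)* then give, locally uniformly,
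$$v_\omega\le\max\{y^2/4,\ y^2/2-1\}+o(1).$$
We apply [16, Theorem 4.1.9]. Along a subsequence, either $v_\omega\to-\infty$ locally uniformly, or $v_\omega$ converges in $L_{1,\mathrm{loc}}$ to a subharmonic $v$. In the latter case $\limsup v_\omega(z_\omega)\le v(z)$ whenever $z_\omega\to z$. Only this case needs attention.

By (1), the atoms near $a$ are zeros of $U$ of order at least two. Part *i)* therefore gives $\Delta v\ge2\,dx\otimes\delta_0=\Delta|y|$. So $v-|y|+1$ is subharmonic. It is bounded above on the strip $|y|\le2$ and non-positive on its boundary, and hence is non-positive on the strip. This proves *ii)*.

In *iii)* there is an interior point with $v\ge(y^2-1)/2\ge|y|-1$. Thus $v=|y|-1$ on the strip. The convergence of $\Delta v_\omega$ gives the upper bound for the number of atoms, and *i)* gives the lower bound. ■

We now average $Q$ over a window of variable length. For a fixed $K\ge1$ and a parameter $\theta\ge0$, put
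$$\frac1{h(x)}:=\frac23x^{-1/3}+\theta+\frac{A^{1/3}}{A-x},\qquad\tau(x):=\frac1K\int_0^x\frac{ds}{h(s)},$$
where the term containing $A$ is omitted if $A=\infty$. For $0<a<A$ let $u:=\tau(x)-\tau(a)$, and define
$$W(a):=\int_0^Ae^{-u^2/2}\,b^2Q\,dx=:b^2(a)\,e^{-L(a)},\qquad\omega(a):=\sqrt{L(a)}.$$
We only use points with $L(a)>0$. Let $\Pi_a$ be the probability measure with density $e^{-u^2/2}b^2(x)G(z)^2/W(a)$, and put
$$m(a):=-\frac{\omega\,\mathbb Eu}{\pi Kh(a)}.$$
Differentiation gives
$$(\log W)'=-\frac{\pi m}\omega,\qquad L'=\frac{\pi m}\omega-\kappa,\qquad(\mathbb Eu)'=\frac{\operatorname{Var}u-1}{Kh}. \tag{7}$$
At the points considered below, (6) also gives $b^2Q\le CW$.

We call points $a$ *$C_0$-regular* if $h(a)\to\infty$, $(A-a)/d\to\infty$, $A-a\ge cA^{2/3}$ for some $c>0$, and $C_0^{-1}\le\omega(a)/h(a)\le C_0$.

**Proposition 4.5** *Let $a$ be $C_0$-regular and $\omega=\omega(a)$.*

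*i) If $u$ is bounded in $\Pi_a$-probability, then the hypotheses of Lemma 4.4 hold, including that of part iii).*

*ii) For $\epsilon>0$ there is $K_0(\epsilon,C_0)$ with the following property. If $K\ge K_0$, $|m(a)|\le4$, and $m(a)$ has distance at least $\epsilon$ from the odd integers, then eventually $m'(a)\le-c/\omega$, where $c=c(K,C_0)>0$.*

**Proof:** Constants may depend on $K$ unless stated otherwise. Let $J:=\{x:|u|\le4\omega\}$, $S:=J\times[-8\omega,8\omega]$, and $g:=e^{-u^2/2}b^2/b^2(a)$.

Since $\omega=O(a^{1/3})$, the formula for $\tau$ shows that $x/a\to1$ and $A-x\asymp A-a$ on $J$. Thus the points of $J$ are deep and $|J|=O(\omega^2)$. Within distance $O(\omega)$ of $S$ we have
$$|\tau'|\asymp\omega^{-1},\qquad\tau''=O(\omega^{-3}),\qquad(\log g)'=O(1),\qquad|b/b(a)|=e^{o(\omega^2)}. \tag{8}$$
On all of $(0,A)$ we have $g\le e^{-u^2/2+o(\omega)|u|}$ and $dx\le C\omega(1+|u|)\,du$. Together with $G\le Ce^{-y^2/4}$, this shows that $\Pi_a(x\in J,\ |y|\le2\omega)\to1$.

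We first claim that
$$\int_Sg(x)\,\Big|U-\frac{b(\bar z)}{b(z)}E\Big|\,e^{-y^2/2}\,G\,dx\,dy=o(e^{-\omega^2}). \tag{9}$$
By (8), the weight $g$ can be moved through a Gaussian convolution at the cost of a constant. The error in Lemma 4.3 *ii)* thus contributes $o(1)\int gG^2=o(e^{-\omega^2})$.

By Lemma 4.3 *i)*, the error in Lemma 4.3 *iii)* is bounded by a local Gaussian average of $Q^{4/5}$. We have $\bar G\le CQ^{2/5}$ and $Q^{4/5}(\xi)Q^{2/5}(x)\le Q^{6/5}(\xi)+Q^{6/5}(x)$. So this error contributes at most $C\int gQ^{6/5}$, taken over deep points, plus a term $o(e^{-\omega^2})$. Since $Q\to0$ at deep points, (9) follows. In particular $|U|/|E|\to1$ in probability.

*i)* By (6), we have $Q\le e^{-(1-o(1))\omega^2}$ where $|u|\le\omega^{1/2}$. Hence Lemma 4.4 *ii)* gives, for $|u|\le\omega^{1/4}$ and $|y|\le2\omega$,
$$|U(z)|^2e^{-y^2}\le\exp\big(-\omega^2-(|y|-\omega)^2+o(\omega^2)\big).$$
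It follows that
$$|y|/\omega\to1\quad\text{in probability}. \tag{10}$$
For a suitable $C$, the set where $|u|\le C$, $|y|\le3\omega/2$ and $|U|\ge|E|/2$ therefore has probability at least $1/2$. Its area is $O(\omega^2)$, so it contains the required point.

*ii)* Suppose that $\operatorname{Var}u\le2$ along a subsequence. Then $u$ is bounded in probability, and (10) holds.

Extend $g$ analytically and apply Lemma 4.2 to $F:=gU$. By (1), both $F$ and $F'$ vanish at the atoms in $J$, and $F\ge0$ on $J$. Consequently $\int_JF\,d\nu\le0$, while $\int_JF'\,d\nu=-\int_JF'\,dx$ is negligible.

Put $\Theta(z):=\exp(-(u(z)^2-u(x)^2)/2)$ and $\delta:=\omega\tau'(a)\le C_0/K$. By (8), $\Theta$ is bounded on $S$, which also verifies the hypotheses of Lemma 4.2. For $|u|\le\omega^{1/4}$ we have
$$\Theta(z)=\exp\big(-i\delta uy/\omega+\delta^2y^2/2\omega^2\big)+o(1).$$
Since $b(z)b(\bar z)=(1+o(1))b^2(x)$, Lemma 4.2 and (9) yield
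$$\operatorname{Re}\mathbb E[1_S\Theta]\le o(1),\qquad\mathbb E[1_S\Theta\,y/\omega]=o(1).$$
By (10) and the symmetry in $y$, this means $\mathbb E\cos(\delta u)\le o(1)$ and $\mathbb E\sin(\delta u)=o(1)$.

The variable $-\delta u$ has mean $\pi m$ and variance at most $2\delta^2$. Hence
$$\cos\pi m\le\sqrt2\,C_0/K+o(1),\qquad|\sin\pi m|\le\sqrt2\,C_0/K+o(1).$$
For large $K$ this contradicts the assumption on $m$. So eventually $\operatorname{Var}u>2$, and (7) gives
$$m'=-\frac{\omega(\operatorname{Var}u-1)}{\pi K^2h^2}+m\Big(\frac{\omega'}\omega-\frac{h'}h\Big)\le-\frac{\omega}{\pi K^2h^2}+O(\omega^{-2}).\qquad■$$

To exclude $m\ge3$ we need two lemmas on finite sums of Gaussians. For a non-decreasing $\alpha\in\mathbb R^M$, let $V_\alpha$ be the span of the functions $\varphi_1(\cdot-\alpha_j)$. Repeated nodes contribute successive derivatives.

**Lemma 4.6** *Let $w$ be a smooth weight on $\mathbb R$ with $c\le w\le C(1+|x|)^2$ and $(\log w)''\le7/12$. For non-decreasing $\alpha,\beta\in\mathbb R^M$ and $V\in V_\beta$, the orthogonal projection of $V$ onto $V_\alpha$ in $L_2(w)$ has norm at least*
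$$\exp\big(-\tfrac6{17}\|\alpha-\beta\|^2\big)\,\|V\|_{L_2(w)}.$$

**Proof:** Divided differences show that $V_\alpha$ depends continuously on $\alpha$, so we may assume that the nodes are strictly increasing. For increasing $y\in\mathbb R^M$ put $D(\alpha,y):=\log\det(e^{\alpha_iy_j})$. The determinant is positive, because the kernel $e^{st}$ is strictly totally positive [17]. We need two properties of $D$.

First, $D(\alpha,\cdot)$ is concave. Indeed, by [18], $e^{D(\alpha,y)-\langle\alpha,y\rangle}$ is the probability that independent Brownian bridges from $\alpha_j$ to $y_j$ do not meet. This event is jointly convex in $y$ and the centered bridges, and marginals of log-concave functions are log-concave [19].

Second, the matrix $(\partial_{\alpha_i}\partial_{y_j}D)$ is doubly stochastic. Its row and column sums equal $1$ by the identity $D(\alpha+s\mathbf 1,y)=D(\alpha,y)+s\sum y_j$ and its analogue in $y$. To see that the entries are non-negative, let $\alpha'$ and $y'$ arise by slightly increasing $\alpha_i$ and $y_j$. The Desnanot–Jacobi identity writes
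$$e^{D(\alpha,y)+D(\alpha',y')}-e^{D(\alpha,y')+D(\alpha',y)}$$
as a product of two minors of $e^{st}$, of orders $M+1$ and $M-1$. This product is positive. A doubly stochastic matrix has norm at most $1$, so $y\mapsto\langle\delta,\nabla_\alpha D(\alpha,y)\rangle$ is $\|\delta\|$-Lipschitz for every $\delta$.

Now put $\delta:=\beta-\alpha$ and
$$F(s,t):=\log\int_{y_1<\dots<y_M}e^{D(\alpha+s\delta,y)+D(\alpha+t\delta,y)-\|y\|^2}\prod_jw(y_j)\,dy .$$
The negative logarithm of the integrand has Hessian at least $\frac{17}{12}I$. By the Brascamp–Lieb inequality [19], a $\|\delta\|$-Lipschitz function has variance at most $\frac{12}{17}\|\delta\|^2$ under the associated probability measure. Since $\partial_s\partial_tF$ is the covariance of two such functions, we obtain
$$F(0,0)+F(1,1)-2F(0,1)\le\tfrac{12}{17}\|\delta\|^2 .$$
By Andréief's formula, $\exp\big(F(0,1)-\frac12F(0,0)-\frac12F(1,1)\big)$ is the product of the singular values of the projection $V_\beta\to V_\alpha$. Each singular value is at most $1$, so the smallest is at least this product. ■

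**Lemma 4.7** *If $\alpha\in(-\infty,0]^M$, $V\in V_\alpha$ and $t\ge7\sqrt M$, then $\|V\|_{L_2[t,\infty)}\le Ce^{-t^2/8}\|V\|_{L_2(\mathbb R)}$.*

**Proof:** We argue as in Turán's power sum method. Let $s:=M^{-1/2}$, let $T$ be translation by $s$, and put $z_j:=e^{s\alpha_j}\in(0,1]$. Then $\prod_j(T-z_j)$ annihilates $V/\varphi_1$.

By Newton's interpolation formula, the remainder of $z^n$ modulo $\prod_j(z-z_j)$ has coefficients of total modulus at most $\sum_j\binom nj2^j=3^n$. Therefore
$$\|V\|_{L_2[ns,(n+1)s]}\le3^ne^{M/2-n^2/2M}\|V\|_{L_2[0,\sqrt M]}.$$
For $n\ge6M$ the factor is at most $e^{-n^2/4M-n/4}$. Summation over $n$ finishes the proof. ■

Below we use the cutoffs $\chi_s(x):=\int_{-\infty}^{x-s}\varphi_{\omega^{3/2}}$. They satisfy the assumptions of Lemma 4.3 *i)* with $M=e^{41\sqrt\omega}$, and
$$\min\{\chi_s,1-\chi_s\}\le\exp\big(-(x-s)^2/2\omega^{3/2}\big). \tag{11}$$

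**Proposition 4.8** *Fix a half-line solution and $\epsilon\in(0,1/20)$, and let $\theta=0$. If $K$ is large enough, then $|m(a)-1|\le\epsilon$ for all large $a$.*

**Proof:** Put $\Lambda:=\frac2{3\pi}L^{3/2}$. By (7) we have $\Lambda'=m$ for every choice of window.

*Step 1: $Q(x)\le Ce^{-cx^{2/3}}$ for $x\ge0$.* Suppose that $Q\le e^{-\omega_0^2}$ on $[s,\infty)$, where $s\ge\omega_0^3$ and $\omega_0$ is large. By Lemma 4.1, such an $s$ exists for each $\omega_0$. In this step we use $\theta=1/\omega_0$ and a large absolute constant $K$. Then $h\asymp\omega_0$ and $L\ge\omega_0^2/2$ on $[s+\omega_0^3,\infty)$.

Assume that $L(a_0)\le5\omega_0^2$ for some $a_0\ge s+13\omega_0^3$, so that $\Lambda(a_0)<3\omega_0^3$. Then the function
$$\Lambda(a)+(a-a_0)^2/(48\omega_0^3),\qquad|a-a_0|\le12\omega_0^3,$$
has an interior minimum. This point is regular and satisfies $|m|\le1/2$ and $m'\ge-\omega_0^{-3}$, contrary to Proposition 4.5. Hence $Q\le e^{-4\omega_0^2}$ on $[s+13\omega_0^3,\infty)$. Iteration proves the claim.

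*Step 2: it is impossible that*
$$Q(x)\le\exp\big(-(1-o(1))(\tfrac{3\pi}2\cdot2.9\,x)^{2/3}\big),\qquad x\to\infty. \tag{12}$$
Assume (12). Let $X\to\infty$ and define $\omega$ by $\omega^3=\frac{3\pi}2\cdot2.9X$. The atoms $x_1<x_2<\dots$ are zeros of the non-zero entire function $U$. Let $x_k$ be the first atom beyond $X+\omega^2$. Lemma 4.4 *i)* gives
$$\sum_{j<k}(x_{j+1}-x_j)^2\le(1+o(1))\int_0^X\frac{2\pi}\omega\Big(\frac Xx\Big)^{1/3}dx=\Big(\frac2{2.9}+o(1)\Big)\omega^2. \tag{13}$$
Since $U\le P_2\mu-1$, we can fix a unit interval $I\subset(-\infty,-1]$ on which $U\le-1/2$. Jensen's formula at a point of $I$, together with (3), gives $k=O(X^2)$.

The weight $w:=\psi(p)/(p-1)$ satisfies the assumptions of Lemma 4.6. In the SVM case $w=1$. In the channel case $\log w=-\mathcal K(\log p)$ with $\mathcal K(q):=\log\int_0^1e^{tq}dt$. This function is increasing and convex. From $\log p\le1$ and $(\log p)''\ge-1$ we therefore get
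$$(\log w)''\le\mathcal K'(1)=1/(e-1)<7/12 .$$
The bounds on $w$ follow from Lemma 4.1, which also shows that $w$ is bounded on $[0,\infty)$.

Consider the node vectors
$$\beta:=(x_1,x_2,x_2,\dots,x_k,x_k),\qquad\alpha':=(x_1,x_1,\dots,x_{k-1},x_{k-1}).$$
Since $\dim V_\beta=\dim V_{\alpha'}+1$, there is a unit vector $V\in V_\beta$ orthogonal to $V_{\alpha'}$ in $L_2(w)$. The function $f:=\varphi_1*(wV)$ has double zeros at $x_1,\dots,x_{k-1}$. By Lemma 4.6 it has no further real zeros, counting multiplicity. We may thus assume $f\ge0$.

We bound $f$ from below on $I$. With $q:=\psi(p)$ we have $(x-x_1)U=\varphi_1*F$, where $F:=(x-x_1)q-q'$. Moreover $|F|\le C(1+|x|)^3$. In the channel case this uses $q'^2\le2(1-q)$, which follows from $q\le1$ and $q''\ge-1$.

By (1), $F$ annihilates $V_{\alpha'}$. For $s\in I$ and $Y\in\varphi_1(\cdot-s)+V_{\alpha'}$, Lemma 4.7 applied to both tails gives
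$$\tfrac12\le|(s-x_1)U(s)|=\Big|\int YF\Big|\le CX^4\|Y\|_{L_2(w)} .$$
So $\varphi_1(\cdot-s)$ has distance at least $cX^{-4}$ from $V_{\alpha'}$. The value $f(s)$ is this distance times the norm of the projection of $V$ onto $V_\alpha$, where $\alpha:=(s,\alpha')$.

By (13) we have $\|\alpha-\beta\|^2\le(4/2.9+o(1))\omega^2$. Since $\frac6{17}\cdot\frac4{2.9}<0.49$, Lemma 4.6 yields, for large $X$,
$$\int(1-\chi_X)f\,dx\ge e^{-0.49\omega^2}. \tag{14}$$

On the other hand, $V\in V_\beta$ and (1) give $\int f\,d\lambda=\int V\psi(p)=0$. Hence
$$\int(1-\chi_X)f\,dx=\int(1-\chi_X)f\,d\mu+\int wV\,P_1(\chi_X\lambda)\,dx .$$
The first term is negligible by (11), because $f$ is bounded on $[0,\infty)$ and vanishes at $x_j$ for $j<k$. The second is at most
$$\|P_1(\chi_X\lambda)\|_{L_2(w)}\le e^{-(1-o(1))\omega^2/2}.$$
Here we used Lemma 4.3 *i)* and (12) for $|x-X|\le\omega^2$, and (6), (11) and (12) elsewhere. This contradicts (14).

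*Step 3.* Now let $\theta=0$. By Step 1, large points with $\Lambda(a)\le3a$ are regular, with a constant $C_0$ independent of $K$.

There are arbitrarily large points with $\Lambda(a)\le3a$ and $m(a)<2.9$. Otherwise $\Lambda(a)\ge2.9a-O(1)$, which implies (12). Start at such a point. The bound $\Lambda(a)\le3a$ persists while $m<2.9$, and Proposition 4.5 prevents $m$ from reaching $2.9$. So all later points are regular.

While $m\in[1+\epsilon,2.9]$ we have $m'\le-ca^{-1/3}$. Hence eventually $m\le1+\epsilon$. If $m<1-\epsilon$ at a large point, the same argument shows that $m$ falls to $-1/2$ or below and stays there. Since $\Lambda'=m$, this contradicts Step 1. ■

In a ball we cannot follow $m$ to infinity. The next lemma replaces that argument: it shows that $b^2Q$ cannot increase much towards the center.

**Lemma 4.9** *Let $s$ and $t$ be deep, with $t-s\ge c\omega^2$. Put $M_s:=\sup\{b^2Q(x):|x-s|\le10\omega^{7/4}\}$. Then*
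$$b^2Q(t)\le e^{O(\sqrt\omega)}M_s+b^2(s)\,O(e^{-3\omega^2/2}).$$

**Proof:** By (1) and the symmetry of $P_1$ on $\mathbb R^d$,
$$\int P_1(\chi_s\lambda)\,\psi(p)\,b^2dx=-\int\chi_sU\,b^2dx\le\int_{x<0}\chi_s|U|\,b^2dx .$$
Up to errors $b^2(s)O(e^{-3\omega^2})$, we may drop the right-hand side, replace $P_1(\chi_s\lambda)$ by $0$ for $x\le s-9\omega^{7/4}$, and replace it by $p-1$ for $x\ge s+9\omega^{7/4}$. This follows from Lemma 4.1, (5) and (11). Indeed, for $x<s$ the weight grows at most like $e^{\kappa(s)(s-x)}$. At radii $O(d)$, Lemma 4.1 costs a factor $e^{O(d)}$, which is absorbed because there $(x-s)^2/\omega^{3/2}\gg d$.

In the remaining zone, Lemma 4.3 *i)* bounds both factors of the integrand. We obtain
$$\int_{x\ge s+9\omega^{7/4}}(p-1)\psi(p)\,b^2dx\le M':=e^{O(\sqrt\omega)}M_s+b^2(s)e^{-2\omega^2}.$$
The integrand is non-negative, and is at least $(p-1)^2b^2/2$ at deep points. Since $\tilde E=P_1(p-1)$, (3) and (5) give $b(x)|\tilde E(z)|e^{-y^2/2}\le C\sqrt{M'}$ for $|x-t|\le2\delta\omega^2$, where $\delta>0$ is small and fixed.

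Let $M''$ be the supremum of $b(x)G(z)e^{-3|x-t|/\delta}$ over this strip. Where $|x-t|\ge\delta\omega^2$ or $|y|\ge8\omega$, the expression is at most $\sqrt{M'}$. Elsewhere it is at most $C\sqrt{M'}+o(1)M''$, by Lemma 4.3 *ii)*. Hence $M''\le C\sqrt{M'}$. Together with $G\le Ce^{-y^2/4}$, this gives $b^2Q(t)\le C\omega M'$. ■

**Proof of Theorem 3.1:** Let $r_0$ be half the assumed lower bound for $r$. Take $\theta:=d/A$ and put $\bar h(x):=\min\{x^{1/3},A/d\}$. We first show that
$$\Omega\asymp\bar h\asymp h\quad\text{on }(0,A-r_0/2], \tag{15}$$
with constants depending only on $\varepsilon$. For $h$ this is immediate.

Equation (4) reads $(\Omega^2)'=\pi/\Omega-\kappa$. Hence $\Omega\le\min\{(3\pi x/2)^{1/3},\pi A/(d-1)\}$. Where $A-x\ge\varepsilon A/4$ we have $\kappa\le4/(\varepsilon\bar h)$, so $c\bar h^2$ is a subsolution for small $c$. In case *b)* and for $x\ge A/2$, we also have $\Omega^2(x)\ge\Omega^2(A/2)-d\log A$. This proves (15).

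It suffices to prove the theorem along subsequences converging to a half-line solution. Fix a small $\epsilon>0$, and then a large $K$. For large fixed $a$, the functions $L$ and $m$ converge locally uniformly to their half-line counterparts. Also $\Omega(a)\to(3\pi a/2)^{1/3}$. By Proposition 4.8 we can therefore choose $a_0\to\infty$ so slowly that $a_0\le(A-r)/2$ and
$$|m-1|<2\epsilon,\qquad|L-\Omega^2|\le2\epsilon\,\Omega^2\qquad\text{on }[a_0/2,a_0].$$

Starting from $a_0$, consider the maximal interval in $[a_0,A-r_0]$ on which $|m-1|<2\epsilon$ and $\Omega/2<\omega<2\Omega$. Its points are regular by (15). By (4) and (7), the difference $\Delta:=L-\Omega^2$ satisfies
$$\Delta'=\frac{\pi(m-1)}\omega-\frac{\pi\Delta}{\omega\Omega(\omega+\Omega)} .$$
Thus $|\Delta|$ decreases whenever it exceeds $6\epsilon\Omega^2$. Since $\bar h$ is non-decreasing, (15) gives
$$|L-\Omega^2|\le C\epsilon\,\Omega^2 \tag{16}$$
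on this interval, with $C$ independent of $\epsilon$ and $K$.

We claim that the interval reaches $A-r_0$. By (16), it can only end earlier at a point $a_1$ with $m(a_1)=1\pm2\epsilon$. Proposition 4.5 excludes the plus sign. So suppose that $m(a_1)=1-2\epsilon$, and write $\omega:=\omega(a_1)$.

Choose a fixed $\delta>0$ with $10\delta\omega^2\le r_0/2$, and put $s:=a_1-\delta\omega^2$. By (7) and the bounds on $m$ before $a_1$, we have $M_s\le e^{7\delta\omega}W(a_1)$. We now bound $W(a)$ for $a_1\le a\le a_1+10\delta\omega^2$ by splitting its defining integral into three parts:

- The part $x\le a_1$ is at most $W(a_1)$.
- The part $u>4\omega$ is $o(W(a_1))$.
- In the remaining part all points are deep, and Lemma 4.9 applies.

Consequently,
$$W(a)\le e^{8\delta\omega}W(a_1),\qquad a_1\le a\le a_1+10\delta\omega^2. \tag{17}$$
In particular $L(a)\ge(1-o(1))\omega^2$ there. As long as $m\le1$, (7) also gives $L(a)\le(1+o(1))\omega^2$, so the points remain regular. By Proposition 4.5, $m$ falls to $-1/2$ within distance $O(\omega)$ of $a_1$ and does not exceed this value again. Then (7) gives
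$$W(a_1+10\delta\omega^2)\ge e^{10\delta\omega}W(a_1),$$
contrary to (17). The claim follows.

Finally let $a:=A-r$. As a function of $\tau(a)$, the logarithm of $W$ has derivative $\mathbb Eu$, which is now known to be bounded. Changing $\tau(a)$ by $\pm1$ multiplies $W$ by $e^{-1/2}\mathbb Ee^{\pm u}$. Hence $u$ is bounded in probability.

Proposition 4.5 *i)* and Lemma 4.4 now give the gap bound $(2\pi+o(1))/\omega(a)$, and $(T+o(1))\omega(a)^2/2\pi$ atoms in $[a,a+T\omega(a)]$. By (16) we have $\omega(a)=(1+O(\epsilon))\Omega(a)$. Since $\epsilon$ was arbitrary, the theorem follows. ■

**Proof of Corollary 3.2:** By Lemma 4.1 *iv)* and Hurwitz's theorem, the number of atoms in any fixed interval $[0,D]$ stays bounded. Cover $[D,(1-\varepsilon)A]$ by consecutive intervals $[x,x+\Omega(x)]$. By (4), the relative variation of $\Omega$ on each of them is small for large $D$. Theorem 3.1 and $D\to\infty$ give the integral formula.

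For *i)* and *ii)* substitute $\Omega(x)=A^{1/3}v(x/A)$. This gives the stated equation with $(d-1)/A^{2/3}$ in place of $\gamma$. By uniqueness, its solution depends continuously on this parameter. For $\gamma=0$ it is $v(t)=(3\pi t/2)^{1/3}$.

For *iii)* substitute $\Omega(x)=Av(x/A)/(d-1)$. Then $0\le v\le\pi$ and
$$\frac{2A^2}{(d-1)^3}\,v^2v'=\pi-\frac v{1-t}.$$
The coefficient on the left tends to $0$. At any fixed distance from the line $\pi(1-t)$, the solution therefore moves towards this line with a speed tending to infinity. Hence $v(t)\to\pi(1-t)$ for $t\in(0,1)$, and dominated convergence gives the assertion. ■

**Proof of Corollary 3.3:** Fix $\delta>0$. For $x\le A-\delta A^{2/3}$, equation (4) gives
$$0\le(3\pi x/2)^{2/3}-\Omega^2(x)\le\int_0^x\kappa=o(A^{2/3}).$$
Summing as above, Theorem 3.1 *b)* shows that there are $(c_*+o(1))A^{4/3}$ support radii above $\delta A^{2/3}$.

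The proof of that theorem also provides a point $z_0$ within distance $O(A^{1/3})$ of $A-\delta A^{2/3}$ with $|U(z_0)|\ge e^{-O(A^{2/3})}$. On the disc of radius $4\delta A^{2/3}$ about $z_0$, Lemma 4.1 and (3) give
$$|U|\le C(e^d+A^2)\,e^{y^2/2}.$$
By Jensen's formula, the concentric disc of half this radius contains at most $(C\delta^2+o(1))A^{4/3}$ zeros, with an absolute constant $C$. This disc contains all remaining atoms. Letting $\delta\to0$ finishes the proof. ■
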